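# Order-Optimal Detection of Model-Free Cyber-Attacks in Nonlinear Multi-Agent Systems with Smooth Gaussian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker controls every communication channel of an agent but does not know its dynamics. This paper determines, up to constant factors, how long it can hide the agent's absence from its place in a formation. The agents are fully actuated, are driven by Gaussian noise, and have commands that are bounded in mean. The unknown parts of their dynamics are independent Gaussian random functions of Matérn type on a $d$-dimensional cube, with smoothness $s>d/2$. Probabilities are averaged over these functions. If the detector holds $n$ private calibration samples, the answer over a horizon $T$ is

$$\min\Big\{T,\ \frac{T^{1+s/(2s+d)}}{\sqrt{\min(n,T)}}\Big\}.$$

A causal attack takes full control of the agent for a consecutive block of this order, and is covert against every detector. Conversely, if the controller does not use the calibration samples, a local residual built on a neural network (NN) observer detects every attack that hides a sufficiently large multiple of this time.

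## I. Introduction

A networked controller knows its plant only through data that an adversary may rewrite. In [2], an attacker with an accurate model is shown to be able to steer the plant while the controller sees normal behaviour. In [3] and [4], secret watermarks are added to the input to expose forged measurements. This defence requires that the attacker cannot read the input.

In a multi-agent system, the actuator, sensor and neighbouring channels can all be attacked. In [1], Mousavi, Aryankia and Selmic propose an NN residual detector for these channels when the agents have unknown nonlinear dynamics. They exclude covert attacks on the ground that the attacker has no model. However, an attacker on the channels sees the data from which the observer learns. This raises the question of how much protection its ignorance provides.

In [5], attackers that first listen and then simulate a learned model are introduced. In [6], tight deception times are obtained for this two-phase class on linear plants known to the defender. Nonlinear plants, and attackers that alternate between the phases, are left open there. In [7], a learned detector for finite Markov decision processes is shown to need a training time proportional to the attacker's. In [8], a square-root law is proved for attacks on the actuator of such a process.

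The closest mathematical work is on sample amplification [9], [10]. It shows that randomly mixing simulated samples into $T$ independent genuine ones can add order $\sqrt{T/r}$ samples, where $r$ is the $\chi^2$ estimation risk. Our attack borrows this mixing idea and attains the analogous order when $n\ge T$. Those results concern offline data and a verifier that knows the distribution, and verifiers that hold only samples are posed as an open direction in [9]. In a feedback loop, the forger must answer each command at once, and a forged report separates the reported state from the true one. The forger can also run its own experiments on the plant.

Under the assumptions of Section II (Gaussian noise, Gaussian uncertainty of smoothness $s>d/2$ on a cube, and commands bounded in mean), the contributions are:

1. A covert attack that needs only the distribution of the dynamics. Even when the defender knows the dynamics exactly and uses watermarks, it controls the agent for order $T^{(4s+d)/(4s+2d)}$ consecutive steps.
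2. A local NN residual that gives a matching bound on the hidden time of all attacks, provided the controller does not use the calibration data. No channel has to be trusted.
3. The resulting detectability condition for every $n$, which shows that $n$ private samples protect an agent for order $n^{1+d/(2s)}$ steps.

Section II gives the model. Section III presents the attack theorem and the detector, and Section IV derives the detectability condition. Section V works through an example. The attack is constructed in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm. Constants $c,C$ do not depend on $T$ or $n$. The relation $X=O_P(a)$ means that for each $\varepsilon>0$ there is a $C$ with $\Pr(|X|>Ca)\le\varepsilon$ for all large $T$. Both $O_P$ and $o_P$ are uniform over $n$, admissible control laws and attacks.

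Relative entropy and total variation distance are denoted by KL and TV. We use Pinsker's inequality in the following form. If two experiments give a variable the same law, and their conditional KL given that variable is $X$, then their TV is at most $\mathbb E\min(1,\sqrt X)$.

### B. System Model Without Attack

A leader and its followers exchange states over a directed graph and are coupled only through these messages. We fix one follower and omit its index. Its state $x_t\in\mathbb R^d$ obeys

$$x_{t+1}=f_0(x_t)+F(x_t)+u_t+w_t,\tag{1}$$

where $f_0$ is a public nominal model and $F$ is unknown. The variables $x_0,w_0,w_1,\dots$ are independent $N(0,I)$ and independent of $F$. This is the model of [1] with Gaussian disturbances in place of bounded ones.

Before deployment, the defender privately records $Z=(\zeta_l,z_l)_{l\le n}$, where $z_l=F(\zeta_l)+\omega_l$. The points $\zeta_l$ are uniform on the cube $\Omega=[0,\ell]^d$ and the errors $\omega_l$ are $N(0,I)$, all drawn independently. For $n=\infty$, the record determines $F$.

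The controller receives a report $y_t$ and issues a command $v_t$. Without attack, $y_t=x_t$ and $u_t=v_t$. Let $U$ collect all other randomness in the network, including watermarks and the dynamics and noise of the other agents. A *control law* specifies $v_t$ as a function of $(y_0,\dots,y_t,U,Z)$. The *defender's view* is $(y_0,\dots,y_T,U,Z)$.

**Assumption 1.** The variable $U$ is independent of $(F,Z,x_0,w_0,w_1,\dots)$.

**Assumption 2.** Without attack, $\mathbb E|f_0(y_t)+v_t|\le V$ for all $t$, with $V$ fixed.

For example, if $f_0$ is bounded, a saturated version of the adaptive formation law of [1] satisfies Assumption 2. We absorb $f_0(x_t)$ into $u_t$ and $f_0(y_t)$ into $v_t$, so from now on $f_0=0$. For any fixed set of times, Markov's inequality gives, without attack,

$$\Pr\big(|v_t|\le V'\text{ for at least half of these times}\big)\ge1-2V/V'.\tag{2}$$

We will often use that the density of $N(a,I)$ is at most $1$, and is bounded below on $\Omega$ when $|a|$ is bounded.

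### C. Neural Network Model

For $j\in\{1,2,\dots\}^d$, let $e_j(x)=(2/\ell)^{d/2}\prod_{i=1}^d\sin(\pi j_ix_i/\ell)$ on $\Omega$, and $e_j=0$ elsewhere. These functions form an orthonormal basis of $L^2(\Omega)$.

**Assumption 3.** For some $s>d/2$ and known numbers $\lambda_j\asymp|j|^{-(2s+d)}$,

$$F(x)=W^\top\varphi(x),\qquad \varphi(x)=\big(\sqrt{\lambda_j}\,e_j(x)\big)_j,$$

where the weight matrix $W$ has $d$ columns and independent $N(0,1)$ entries.

This infinite single-layer network is the Dirichlet form of the Matérn model [11]. Since $\sum_j\sqrt{\lambda_j}<\infty$, we have $\mathbb E\|F\|_\infty<\infty$. Define

$$k=T^{d/(2s+d)},\qquad r=k/T,\qquad \bar n=\min(n,T),\qquad M=T\min\{1,(\bar nr)^{-1/2}\}.\tag{3}$$

Thus $M$ is the quantity in the abstract. Let $\Gamma=\int\varphi\varphi^\top=\operatorname{diag}(\lambda_j)$ and $S=(I+T\Gamma)^{-1}$. Summing over $j$ and using $s>d/2$ gives

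$$\sum_j\min(\lambda_j,1/T)\asymp r,\qquad \sup_x\varphi^\top S\varphi\le Cr,\qquad Tr^2\to0,\qquad k\le \frac T{\sqrt k}\le M.\tag{4}$$

After $\tau$ steps, put

$$J=\sum_{t<\tau}\varphi(x_t)\varphi(x_t)^\top,\qquad \Sigma=(I+J)^{-1},\qquad \hat W=\Sigma\sum_{t<\tau}\varphi(x_t)(x_{t+1}-u_t)^\top.\tag{5}$$

Suppose the inputs depend causally on the states and on independent randomness. By Bayes' rule, given the states and that randomness, $W$ has mean $\hat W$ and independent Gaussian columns with covariance $\Sigma$. If we also condition on $Z$, with $n$ finite, the same holds with the calibration pairs added to the sums. The inputs may then depend on $Z$.

**Lemma 1.** Without attack, $\Sigma\preceq O_P(1)S$ for $T/4\le\tau\le T$.

*Proof.* Let $\tilde J$ be the sum of the conditional means of the terms of $J$, each given $(W,U,Z)$ and the earlier states. By (2) and $\|F\|_\infty=O_P(1)$, we have $T\Gamma\preceq O_P(1)\tilde J$. Martingale differences are orthogonal, so (4) gives

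$$\mathbb E\|S^{1/2}(J-\tilde J)S^{1/2}\|_F^2\le CTr^2\to0.$$

Hence $I+T\Gamma\preceq O_P(1)(I+J)$. ∎

### D. Attack Model

The attacker knows $f_0$ and the distribution of $F$, but neither $W$ nor $Z$. At time $t$ it reads $x_t$ and chooses $y_t$. It then reads $v_t$ and chooses $u_t$. It may use memory and independent randomness, and its inputs are unconstrained.

Our attack sends the same report on the sensor channel and the outgoing neighbouring channels, and touches no other agent. Our detector also withstands attackers that know $U$ and rewrite every channel in the network.

Fix a smooth, nonzero function $0\le\kappa\le1$ with compact support in the interior of $\Omega$. It marks the place assigned to the agent.

**Definition 1.** The *hidden time* of an attack is

$$\mathcal H=\sum_{t<T}\big(\kappa(y_t)^2-\kappa(x_t)^2\big).$$

In particular, the number of true visits to the support of $\kappa$ is at least the number of reported visits to $\{\kappa=1\}$, minus $\mathcal H$.

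The attacker can read the commands, so they must not reveal the calibration data. The next assumption is needed only for detection.

**Assumption 4.** The control law does not use $Z$.

## III. Main Result

**Theorem 1.** Under Assumptions 1–3, for every $\varepsilon>0$ there is a $c>0$ such that the following holds for all large $T$ and all $1\le n\le\infty$. There is an attack, the same for all admissible control laws, for which:

1. The laws of the defender's view with and without attack are within TV distance $\varepsilon$.
2. The last $m\ge cM$ inputs to the plant can be chosen arbitrarily without affecting the view.
3. For a suitable choice of these inputs, $\Pr(\mathcal H\ge cM)\ge1-\varepsilon$.

*Proof.* See the Appendix. ∎

The attacker withholds a random fraction of the genuine transitions and forges reports in their place. It later uses the withheld transitions to imitate the plant during the takeover.

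The detector uses the fact that reports cannot reveal more about $F$ than the true trajectory does. It trains an NN observer on the reports and checks whether the observer has learned as much as it should. Starting from $\hat W_0=0$ and $\Sigma_0=I$, the observer is

$$\begin{aligned}
\hat y_{t+1}&=\hat W_t^\top\varphi(y_t)+v_t,\qquad \Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\varphi(y_t)\varphi(y_t)^\top,\\
\hat W_{t+1}&=\hat W_t+\Sigma_{t+1}\varphi(y_t)(y_{t+1}-\hat y_{t+1})^\top.
\end{aligned}\tag{6}$$

This is (5) computed from $(y,v)$. Let $p_0$ be the $N(0,I)$ density and $p_{t+1}$ the density of $N\big(\hat y_{t+1},(1+\varphi(y_t)^\top\Sigma_t\varphi(y_t))I\big)$. Set

$$p=\frac1T\sum_{t<T}p_t,\qquad \bar J=T\int p\,\varphi\varphi^\top,\qquad J^y=\sum_{t<T}\varphi(y_t)\varphi(y_t)^\top.$$

Let $h_1,\dots,h_K$ list the functions $\cos(\pi j^\top x/\ell)$ and $\sin(\pi j^\top x/\ell)$ for the indices $j$ with $1\le|j|\,T^{-1/(2s+d)}\le2$. Then $K\asymp k$. Define

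$$\psi_i=\sqrt{2/K}\,\kappa h_i,\qquad \Psi_{ij}=\lambda_j^{-1/2}\langle\psi_i,e_j\rangle,\qquad B=\Psi(I+\bar J).$$

Since $\Psi\varphi=(\psi_i)_{i\le K}$, we have

$$|\Psi\varphi(x)|^2=\kappa(x)^2\quad\text{for all }x\in\mathbb R^d.\tag{7}$$

A superscript $(1)$ denotes the first column or component. Let $\gamma(x)=B\Gamma^{-1}\varphi(x)$. The vector $\Theta=BW^{(1)}=\int\gamma F^{(1)}$ has one estimate from the reports and another from the calibration data:

$$A=B\hat W_T^{(1)},\qquad \hat\Theta=\frac{\ell^d}{\bar n}\sum_{l\le\bar n}\gamma(\zeta_l)z_l^{(1)}.$$

The residual, which uses only local information, is

$$\mathcal R=|A|^2-2A^\top\hat\Theta+\|B\|_F^2-\operatorname{tr}\big[\Psi(I+2\bar J-J^y)\Psi^\top\big].\tag{8}$$

Its first three terms estimate the squared error $|A-\Theta|^2$. The last term approximates the error expected from honest reports. The attacker can influence $B$, so we need bounds that hold for all reports.

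**Lemma 2.** For all reports and commands, $\|B\|^2\le C/r$ and $\|B\Gamma^{-1/2}\|^2\le CT/r$. Under every attack, $|\Theta|^2=\|B\|_F^2+O_P(T/\sqrt k)$.

*Proof.* Let $\chi$ be smooth with compact support in the interior of $\Omega$, and let $h=\sum_ia_ih_i$. Regard both as functions on the torus $(\mathbb R/2\ell\mathbb Z)^d$, with $\chi=0$ outside $\Omega$.

Each $\langle\chi h,e_j\rangle$ is a fixed linear combination of the Fourier coefficients of $\chi h$ at $(\pm j_1,\dots,\pm j_d)$. Put $q=\lceil2s+d\rceil$. Multiplication by $\chi$ has norm at most $C\|\chi\|_{C^q}$ on the Sobolev spaces of order between $-q$ and $q$. All frequencies of $h$ have size comparable to $T^{1/(2s+d)}$. Therefore

$$\sum_j\lambda_j^{\sigma}\langle\chi h,e_j\rangle^2\le C\|\chi\|_{C^q}^2T^{-\sigma}|a|^2,\qquad\sigma\in\{-2,-1,0,1\}.\tag{9}$$

The function $p$ is an average of isotropic Gaussian densities of variance at least $1$, so each of its derivatives has a deterministic bound. Moreover,

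$$B_{ij}=\lambda_j^{-1/2}\langle\psi_i,e_j\rangle+T\lambda_j^{1/2}\langle p\psi_i,e_j\rangle.$$

Applying (9) with $\chi=\kappa$ and $\chi=p\kappa$ proves both norm bounds.

Next multiply $p$ by a fixed smooth cutoff in $\Omega$ that equals $1$ on the support of $\kappa$, and expand the product in a real Fourier series. The coefficients have deterministic bounds that decay faster than any power of the frequency. Applying (9) to each term and rescaling gives

$$B=\sum_\iota c_\iota B_\iota,\qquad\|B_\iota\|\le r^{-1/2},\qquad|c_\iota|\le\bar c_\iota,\qquad\sum_\iota\bar c_\iota\le C,$$

where the $B_\iota$ and $\bar c_\iota$ are deterministic. Consequently,

$$\big||\Theta|^2-\|B\|_F^2\big|\le\sum_{\iota,\iota'}\bar c_\iota\bar c_{\iota'}\Big|(B_\iota W^{(1)})^\top B_{\iota'}W^{(1)}-\operatorname{tr}B_\iota^\top B_{\iota'}\Big|.$$

Each centred quadratic form has variance at most $2\|B_\iota^\top B_{\iota'}\|_F^2\le2K/r^2$. Finally, $\sqrt k/r=T/\sqrt k$. ∎

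**Theorem 2.** Suppose Assumptions 1–4 hold and $\bar nr\ge1$. For every $\varepsilon>0$ there is a $C$ such that, for all large $T$:

1. Without attack, $\Pr(|\mathcal R|>CM)\le\varepsilon$.
2. Under every attack, $\Pr(\mathcal R<\mathcal H-CM)\le\varepsilon$.

*Proof.* Let $\mathcal G$ be generated by the true states $x_0,\dots,x_T$, by $U$, and by the attacker's randomness. Let $J,\Sigma,\hat W$ be given by (5) for the true trajectory, with $\tau=T$. By Assumption 4, $A$ and $B$ are $\mathcal G$-measurable.

Given $\mathcal G$, the vector $\Theta$ is Gaussian with mean $A^x=B\hat W^{(1)}$ and covariance $B\Sigma B^\top$. This covariance has norm at most $C/r$. With $X=|A-A^x|$, expanding the square gives

$$|A-\Theta|^2=X^2+\operatorname{tr}B\Sigma B^\top+O_P(1)\big(T/\sqrt k+X/\sqrt r\big).\tag{10}$$

Writing $B=\Psi\Sigma^{-1}+\Psi(\bar J-J)$ yields the exact identity

$$\operatorname{tr}B\Sigma B^\top=\operatorname{tr}\big[\Psi(I+2\bar J-J)\Psi^\top\big]+\Delta,\qquad\Delta=\|\Psi(\bar J-J)\Sigma^{1/2}\|_F^2.\tag{11}$$

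This is a Gaussian form of the van Trees inequality [12], with its remainder retained. By (7),

$$\operatorname{tr}\big[\Psi(J^y-J)\Psi^\top\big]=\mathcal H.\tag{12}$$

Given $(\mathcal G,W)$, the calibration points and errors keep their original law. Thus $A^\top\hat\Theta$ has conditional mean $A^\top\Theta$. By Lemma 2, its conditional variance is at most

$$\frac{\ell^d}{\bar n}(1+\|F\|_\infty^2)\|B\Gamma^{-1/2}\|^2|A|^2=O_P(1)\frac{M^2}{T}|A|^2.$$

Lemma 2 also shows that $|\Theta|$ and $|\Theta-A^x|$ are $O_P(\sqrt T)$. Hence $|A|\le X+O_P(\sqrt T)$, and

$$A^\top(\hat\Theta-\Theta)=O_P(1)\big(M+XM/\sqrt T\big).\tag{13}$$

The first three terms of (8) equal $|A-\Theta|^2-2A^\top(\hat\Theta-\Theta)+\|B\|_F^2-|\Theta|^2$. Combining (10)–(13) with Lemma 2 and $r^{-1/2}\le M/\sqrt T$, we obtain

$$\mathcal R=\mathcal H+\Delta+X^2+O_P(1)\big(M+XM/\sqrt T\big).\tag{14}$$

Now $\Delta\ge0$ and $M^2/T\le M$. Completing the square in $X$ proves the second claim.

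Without attack, $X=\mathcal H=0$, and $p_t$ is the conditional density of $x_t$ given $U$ and the earlier states. So $J-\bar J$ is a sum of martingale differences. By (4) and (7),

$$\mathbb E\|\Psi(\bar J-J)S^{1/2}\|_F^2\le CTr=Ck\le CM.$$

Lemma 1 gives $\Delta=O_P(M)$, and (14) proves the first claim. ∎

## IV. Attack Detectability Condition

**Definition 2.** A level $L$ is *$\varepsilon$-detectable* if some test of the defender's view has false alarm probability at most $\varepsilon$ and satisfies $\Pr(\mathcal H\ge L,\text{ no alarm})\le\varepsilon$ under every attack.

**Theorem 3.** Suppose Assumptions 1–3 hold and $0<\varepsilon<1/4$. There are constants $c,C>0$ such that:

1. For large $T$ and all $n$, no level $L\le cM$ is $\varepsilon$-detectable. Under Assumption 4, every level $L\ge CM$ is $\varepsilon$-detectable.
2. For finite $n$, an attacker that listens for $\lceil Cn^{1+d/(2s)}\rceil$ steps can then control the agent forever. The defender's infinite-horizon view remains within TV distance $\varepsilon$ of its attack-free law.

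*Proof.* Take any test with false alarm probability at most $\varepsilon$. The attack of Theorem 1 achieves $\mathcal H\ge cM$ without an alarm with probability at least $1-3\varepsilon>\varepsilon$.

For the converse, if $\bar nr<1$, then $\mathcal H\le T=M$ and no alarm is needed. Otherwise let $C'$ be the constant of Theorem 2, and raise an alarm when $\mathcal R>C'M$. This test detects the level $3C'M$.

For the second part, take $T=\tau\ge n$ to be the listening time. The attacker draws weights with mean $\hat W$ and independent Gaussian columns of covariance $\Sigma$, and simulates that plant forever. Without attack, the weights have conditional mean $W'$ and covariance $\Sigma'=(\Sigma^{-1}+J_c)^{-1}$, in the notation of Lemma 6 in the Appendix. By that lemma, the KL of the latter law relative to the former is at most

$$\tfrac12\|\Sigma^{-1/2}(W'-\hat W)\|_F^2+\tfrac d2\operatorname{tr}\Sigma J_c=O_P(nr).$$

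The future view is generated from the weights in the same way in both cases. Since $nr\le C^{-2s/(2s+d)}$, a large $C$ suffices. ∎

**Remark 1.** If $T\to\infty$ and $T=o(n^{1+d/(2s)})$, then $M=o(T)$. Under Assumption 4, only a vanishing fraction of the horizon can then be hidden. Thus $n^{1+d/(2s)}$ is the order of the useful life of the calibration data.

**Remark 2.** The order $M$ cannot be improved by watermarks that respect Assumption 2, by pooling the data of all agents, or by taking $n$ larger than $T$.

## V. Example

Consider planar agents with $d=s=2$, so that $r=T^{-2/3}$. Under Assumptions 1–4, Theorem 3 gives three regimes.

**Case 1: Accurate model.** For $n\ge T$, the detectability threshold has order $T^{5/6}$. This is polynomially longer than $1/r=T^{2/3}$, the time in which a squared model error of $r$ per step accumulates to a constant.

**Case 2: Limited calibration.** For $T^{2/3}\le n\le T$, the threshold has order $T^{4/3}/\sqrt n$.

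**Case 3: Expired calibration.** For $n\le T^{2/3}$, a constant fraction of the horizon can be hidden. After order $n^{3/2}$ steps of listening, the takeover can be permanent.

## VI. Conclusion

For agents with Gaussian noise and smooth Gaussian uncertainty on a cube, we determined the order of the time that a model-free attacker can hide. A causal attack attains this order against every detector. A local NN residual enforces it when the controller does not use the calibration data. The guarantees are averaged over the dynamics, and the residual is evaluated at a fixed horizon. Exact constants, smoothness $s\le d/2$, bounded disturbances and limits on the attacker's inputs are not treated.

## VII. Appendix

### A. Auxiliary Lemmas

A *run with drift $h$* is a sequence $y_{t+1}=h(y_t)+v_t+w_t$ under the given control law, with fresh standard Gaussian noise. Every state after the first has conditional density at most $1$. By the chain rule, runs of at most $N$ steps from the same history, with drifts $h$ and $h'$, satisfy

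$$\mathrm{KL}\le\|h-h'\|_\infty^2+N\|h-h'\|_2^2.\tag{15}$$

Fix $\alpha$ with $2d/(2s+d)<\alpha<1$. Then $\alpha>d/(2s)$ as well. Let $\Phi(x)\in\mathbb R^D$ list the $D$ functions $e_j(x)$ with the largest $\lambda_j$, and let $h^{>D}$ be the part of $h$ orthogonal to them. We have $|\Phi|^2\le CD$ and $\int\Phi\Phi^\top=I$. The omitted $\lambda_j$ have sum $O(D^{-2s/d})$ and maximum $O(D^{-(2s+d)/d})$.

**Lemma 3.** Let $X_i=b_i\Phi(y_i)\Phi(y_i)^\top$, $i\le N$, be adapted. Suppose that, given the past, $y_i$ has density at most $1$ and $b_i$ is an independent Bernoulli$(\rho)$ variable. If $\rho N\le L$ and $D\le L^\alpha$, then, as $L\to\infty$,

$$\Big\|\sum_i\big(X_i-\mathbb E[X_i\mid\text{past}]\big)\Big\|=o_P(L).$$

*Proof.* We use the matrix Freedman inequality [13]. Suppose symmetric $D\times D$ martingale differences have norm at most $R$, and the sum of their conditional second moments has norm at most $\sigma^2$. Then their sum has norm at least $u$ with probability at most $2D\exp\{-u^2/(2\sigma^2+2Ru/3)\}$. Here we can take $R=CD$ and $\sigma^2=CDL$. For $u$ any fixed positive multiple of $L$, the bound tends to zero. ∎

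The next lemma applies the classical splitting of a Gaussian sufficient statistic one step at a time.

**Lemma 4.** Let $h_0$ be known and $\theta\in\mathbb R^{D\times d}$ unknown, with $D\le\beta^\alpha$. Suppose $G$ equals $\theta$ plus independent $N(0,1/\beta)$ errors. From $G$, one can causally simulate up to $\beta/2$ steps of a run with drift $h_0+\theta^\top\Phi$. The TV error tends to zero as $\beta\to\infty$, uniformly in $\theta$, $h_0$, the history and the control law.

*Proof.* Treat each column separately. Maintain a pair $(Q,a)$, initially $(\beta I,\beta G)$, such that $a\sim N(Q\theta,Q)$ given all earlier outputs. At state $y$, write $\Phi=\Phi(y)$. If $Q'=Q-\Phi\Phi^\top$ is positive definite, draw

$$z\sim N(\Phi^\top Q^{-1}a,\ 1-\Phi^\top Q^{-1}\Phi)$$

and set $a'=a-\Phi z$. Given the earlier outputs, $z\sim N(\Phi^\top\theta,1)$ and $\operatorname{Cov}(a,z)=\Phi$. Hence $a'$ is independent of $z$ and has law $N(Q'\theta,Q')$.

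Collect the $d$ values of $z$, report $v+h_0(y)+z$, and continue with $(Q',a')$. The simulation is exact while $\sum_t\Phi(y_t)\Phi(y_t)^\top\prec\beta I$. In the true run, this sum has norm at most $CD+\beta/2+o_P(\beta)$ by Lemma 3. ∎

**Lemma 5.** Let $\mathsf P_a$ be the law of two steps from a given history ending at $y$, with drift $g+ah$. If $\|h\|_\infty\le K_0$ and $0<\rho<1$, then

$$\mathrm{KL}\big((1-\rho)\mathsf P_\rho+\rho\mathsf P_{\rho-1}\,\|\,\mathsf P_0\big)\le C(K_0)\rho^2\big(|h(y)|^4+\|h\|_4^4\big).$$

*Proof.* Let $y'$ be the intermediate state and $w,w'$ the noises under $\mathsf P_0$. Set $X=h(y)^\top w+h(y')^\top w'$ and $H=|h(y)|^2+|h(y')|^2$. The likelihood ratio is $\Lambda_a=\exp(aX-a^2H/2)$.

The mixing distribution of $a$ has mean zero and variance at most $\rho$. By Taylor's formula, the mixture's likelihood ratio is therefore within $\frac\rho2\sup_{|a|\le1}\|\partial_a^2\Lambda_a\|_{L^2(\mathsf P_0)}$ of $1$ in $L^2(\mathsf P_0)$. Since $\Lambda_a^2=e^{a^2H}\Lambda_{2a}$,

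$$\|\partial_a^2\Lambda_a\|_{L^2(\mathsf P_0)}^2\le e^{2K_0^2}\,\mathbb E_{2a}\big[((X-aH)^2-H)^2\big].$$

Under $\mathsf P_{2a}$, the variable $X-2aH$ has the same form as $X$ with standard Gaussian noises. Its fourth moment is thus at most $C\mathbb E_{2a}H^2$. Also $H\le2K_0^2$ and $\mathbb E_{2a}H^2\le2|h(y)|^4+2\|h\|_4^4$. The claim follows from $\mathrm{KL}\le\chi^2$. ∎

Now consider $\tau$ attack-free steps, with $T/4\le\tau\le T$, and define $\hat W,\Sigma$ by (5). Let $\mathcal V=(x_0,\dots,x_\tau,U,Z)$. If $n>T$, also include $W$ in $\mathcal V$, which only helps the defender. Given $\mathcal V$, the matrix $W$ has mean $W'$ and independent Gaussian columns with covariance $\Sigma'\preceq\Sigma$. For $n>T$, these are $W'=W$ and $\Sigma'=0$. Put

$$\hat F=\hat W^\top\varphi,\qquad\tilde F=F-\hat F,\qquad\delta=\mathbb E[\tilde F\mid\mathcal V].$$

**Lemma 6.** Even if the control law uses $Z$,

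$$T\|\delta\|_2^2+T\operatorname{tr}\Gamma(\Sigma-\Sigma')=O_P(\bar nr),\tag{16}$$

$$\|\tilde F\|_\infty=O_P(1),\qquad\tilde F(x_\tau)=o_P(1),\qquad T\|\tilde F\|_4^4=o_P(1+\bar nr).\tag{17}$$

If $n\le T$ and $J_c=\sum_l\varphi(\zeta_l)\varphi(\zeta_l)^\top$, then also

$$\|\Sigma^{-1/2}(W'-\hat W)\|_F^2+\operatorname{tr}\Sigma J_c=O_P(nr).\tag{18}$$

*Proof.* By Lemma 1 and (4), every function $h=(\Sigma Y)^\top\varphi$ satisfies

$$T\|h\|_2^2+r^{-1}\|h\|_\infty^2\le O_P(1)\|\Sigma^{1/2}Y\|_F^2.\tag{19}$$

Suppose $n\le T$. Subtracting the normal equations for $W'$ and $\hat W$ gives $W'-\hat W=\Sigma Y$, where

$$Y=\sum_l\varphi(\zeta_l)\big(z_l-W'^\top\varphi(\zeta_l)\big)^\top=\mathbb E\Big[\sum_l\varphi(\zeta_l)\omega_l^\top\,\Big|\,\mathcal V\Big].$$

Jensen's inequality gives $\mathbb E\|S^{1/2}Y\|_F^2\le Cnr$, and (4) gives $\operatorname{tr}SJ_c\le Cnr$. Lemma 1 now yields (18). We obtain (16) from (19) and the inequalities $\Sigma-\Sigma'\preceq\Sigma J_c\Sigma$ and $T\Sigma\Gamma\Sigma\preceq O_P(1)\Sigma$. Also $\|\delta\|_\infty^2=O_P(nr^2)=o_P(1)$.

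Suppose $n>T$. Write $W=W_1+W_2$, where $W_1$ keeps the $O(k)$ rows with $T\lambda_j\ge1$, and let $F_2=W_2^\top\varphi$. Then $T\mathbb E\|F_2\|_2^2\le Ck$ and $\|F_2\|_\infty=o_P(1)$. We have $\delta=F_2+(\Sigma Y)^\top\varphi$ with

$$Y=W_1-\sum_{t<\tau}\varphi(x_t)F_2(x_t)^\top-\sum_{t<\tau}\varphi(x_t)w_t^\top.$$

After multiplication by $\Sigma^{1/2}$, each of the three terms has squared Frobenius norm $O_P(k)$. For the first, use $\Sigma\preceq I$. For the second, $\Sigma^{1/2}J\Sigma^{1/2}\preceq I$ gives the bound $\sum_t|F_2(x_t)|^2$, whose mean is at most $T\mathbb E\|F_2\|_2^2$. For the third, use Lemma 1, (4) and martingale orthogonality. Now (19) and $T\operatorname{tr}\Gamma\Sigma=O_P(k)$ give (16). Again $\|\delta\|_\infty=o_P(1)$.

In both cases, $T\|\delta\|_4^4\le\|\delta\|_\infty^2T\|\delta\|_2^2=o_P(\bar nr)$. The remainder $\tilde F-\delta=F-\mathbb E[F\mid\mathcal V]$ has expected supremum at most $2\mathbb E\|F\|_\infty$. Given $\mathcal V$, it is Gaussian with variance $O_P(r)$ uniformly in $x$. Since $Tr^2\to0$, (17) follows. ∎

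### B. The Attack

For constants $c_0,c_1\in(0,1)$ chosen below, set

$$\rho=c_0M/T,\qquad\eta^2=1-(1-\rho)^2,\qquad N=\lfloor T/4\rfloor,$$

$$\beta=c_1\rho N,\qquad m=\lfloor\beta/2\rfloor,\qquad D=\lfloor\beta^\alpha\rfloor,\qquad\tau=T-2N-m.$$

Then $m\asymp M$, $\tau\ge T/4$ and $\rho^2(1+\bar nr)\le2c_0^2$. Fix a vector $u^*$ of length $\log T$.

**Phase 1: Listening.** Forward all signals for $\tau$ steps, and compute $\hat F$ and $\Sigma$. Draw $\xi=\Xi^\top\varphi$, where $\Xi$ has fresh independent $N(0,\Sigma)$ columns. From now on the attacker imitates the drift

$$g=\hat F+(1-\rho)\tilde F+\eta\xi,\tag{20}$$

although it does not know $g$. Formula (20) is the preconditioned Crank–Nicolson move [14].

**Phase 2: Withholding.** Perform $N$ rounds of two steps. Each round starts with $x_t=y_t$ and is independently *stolen* with probability $\rho$. In an ordinary round, apply $u=v+\eta\xi(x)$ at both steps and report the true states. In a stolen round, proceed as follows.

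1. Apply $u_t=u^*$ and store the pair $(y_t,\ x_{t+1}-u^*)=(y_t,\ F(y_t)+w_t)$.
2. Report $y_{t+1}=v_t+(\hat F+\eta\xi)(y_t)+w_t'$, with fresh $w'_t\sim N(0,I)$.
3. Apply $u_{t+1}=v_{t+1}+(\hat F+\eta\xi)(y_{t+1})$ and report $y_{t+2}=x_{t+2}$.

Discard any pair stored in the first round.

**Phase 3: Takeover.** Let $Q_0=\sum\Phi(y_t)\Phi(y_t)^\top$, summed over the stored pairs. If $Q_0\not\succeq\beta I$, the attack has failed and reports zeros. Otherwise compute the least-squares coefficients $\hat\theta$ of the stored responses on $\Phi$. Form $G$ by adding to each column of $(1-\rho)\hat\theta$ independent Gaussian noise with covariance $\beta^{-1}I-(1-\rho)^2Q_0^{-1}$.

Generate the last $m$ reports from $G$ by Lemma 4, with $h_0=\rho\hat F+\eta\xi$. The plant plays no role in these reports, so its inputs are free. This proves claim 2 of Theorem 1.

### C. Proof of Theorem 1

We compare both normal operation and the attack with a *switched experiment*. It has drift $F$ for $\tau$ steps and drift $g$ afterwards.

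*Step 1: The switched experiment is close to normal operation.* Let $D'=\lfloor T^\alpha\rfloor$. For $h=F,\xi,\hat F$, we have

$$\|h^{>D'}\|_\infty^2+T\|h^{>D'}\|_2^2=o_P(1).$$

For $F$ and $\xi$, this holds because their weights have variance at most $1$, $\sum_j\sqrt{\lambda_j}<\infty$, and $2s\alpha/d>1$. For $\hat F$, comparing the ridge objective at $\hat W$ and at $0$ gives $\|\hat W\|_F^2\le\sum_{t<\tau}|x_{t+1}-u_t|^2=O_P(T)$. The two terms are then $O_P(T^{1-2s\alpha/d})$ and $O_P(T^{2-\alpha(2s+d)/d})$, and both tend to zero.

Apply (15), and then Lemma 4 with precision $2T$ and known part $\hat F$. Up to TV error $o(1)$, both experiments are generated by the same procedure from $(\mathcal V,G')$. Here $G'$ consists of the first $D'$ coefficients of $F-\hat F$ or of $g-\hat F$, respectively, plus independent $N(0,1/(2T))$ errors.

Let $P$ consist of the corresponding $D'$ rows of $\sqrt{2T}\,\Gamma^{1/2}$. Given $\mathcal V$, the matrix $\sqrt{2T}G'$ has independent Gaussian columns. In normal operation, its mean is $P(W'-\hat W)$ and its column covariance is $I+P\Sigma'P^\top$. In the switched experiment, the mean is multiplied by $1-\rho$ and the covariance increases by $\eta^2R$, where

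$$R=P(\Sigma-\Sigma')P^\top\succeq0.$$

Lemma 1 gives $\|R\|=O_P(1)$. Use the Gaussian KL formula, the inequality $a-\log(1+a)\le a^2/2$ for $a\ge0$, and $\eta^2\le2\rho$. By (16), the conditional KL of the switched law relative to the normal law is at most

$$\rho^2\big(T\|\delta\|_2^2+d\|R\|\operatorname{tr}R\big)=O_P(1)\rho^2\bar nr\le c_0^2\,O_P(1).$$

This bound is uniform in $\tau$, and hence in $c_1$. Choose $c_0$ small enough that the two views are within TV distance $\varepsilon+o(1)$.

*Step 2: Phase 2 is close to the switched experiment.* We have $\max_{t<T}|w_t|=O_P(\sqrt{\log T})$. With probability $1-o(1)$, every use of $u^*$ therefore sends the plant outside $\Omega$, where $F=0$. At a TV cost of $o(1)$, we analyse the process in which $F(x_{t+1})$ is replaced by zero in each stolen round. In this process, the noises in the stored responses are independent of $W$, $\xi$, the coins and the view through Phase 2.

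Condition on $(\mathcal V,W,\xi)$. The reports have drift $g+\rho\tilde F$ in ordinary rounds and $g+(\rho-1)\tilde F$ in stolen rounds. The starting state of each round after the first has density at most $1$. On the event $\|\tilde F\|_\infty\le K_0$, Lemma 5 and the chain rule bound the KL of Phase 2 relative to a run with drift $g$ by

$$C(K_0)\rho^2\big(|\tilde F(x_\tau)|^4+T\|\tilde F\|_4^4\big).$$

This is $o_P(1)$ by (17). Since $\|\tilde F\|_\infty=O_P(1)$, the TV error is $o(1)$, even with $(W,\xi)$ included in the view.

*Step 3: Phase 3 is close to the switched experiment.* Apply (2) to the times just before the starts of rounds $2,\dots,N$. Steps 1 and 2 transfer this event to the attack with error $\varepsilon+o(1)$. The drifts in Phase 2 are bounded by $\|F\|_\infty+\|\hat F\|_\infty+\|\xi\|_\infty=O_P(1)$.

Each round $i\ge2$ contributes its coin times $\Phi\Phi^\top$ to $Q_0$. Take the conditional mean of this term one step before the round starts. For a sufficiently small $c_1$, these means sum to at least $2c_1\rho NI$ with probability at least $1-3\varepsilon-o(1)$. Lemma 3, with $L=\rho N$, gives

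$$\Pr(Q_0\succeq\beta I)\ge1-3\varepsilon-o(1).$$

Now condition on $W$, $\xi$, the coins and the view through Phase 2. The stored pairs form a Gaussian regression with fixed design. Removing $F^{>D}$ from their responses costs a conditional KL whose mean is at most

$$\rho N\,\mathbb E\|F^{>D}\|_2^2\le C\rho ND^{-2s/d}=o(1).$$

After this removal, and on the event $Q_0\succeq\beta I$, the matrix $G$ satisfies the hypothesis of Lemma 4. The parameter $\theta$ is $1-\rho$ times the first $D$ coefficients of $F$. The simulated drift is therefore $g-(1-\rho)F^{>D}$. By (15), replacing it by $g$ for $m$ steps costs a further $o(1)$ in TV.

Combining the three steps, the attacked and normal views are within TV distance $4\varepsilon+o(1)$.

*Step 4: Hidden time.* Use $u^*$ throughout Phase 3. With probability $1-o(1)$, at every time either $x_t=y_t$ or $x_t\notin\Omega$, and the latter holds for all $t>T-m$. On this event,

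$$\mathcal H\ge\sum_{T-m<t<T}\kappa(y_t)^2.$$

In normal operation, (2) and $\int\kappa^2>0$ show that the conditional means of these terms sum to at least $2c_2m$ with probability at least $1-\varepsilon$, for some $c_2>0$. The martingale remainder is $O_P(\sqrt m)$. Transferring this event to the attack gives

$$\Pr(\mathcal H\ge c_2m)\ge1-5\varepsilon-o(1).$$

Since $m\asymp M$, replacing $\varepsilon$ by $\varepsilon/6$ proves claims 1 and 3. ∎
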